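# The Exact Age–MSE Tradeoff in Sampling the Wiener Process over a Channel with Random Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sampler observes a standard Wiener process and sends samples, under a rate constraint, to an estimator that holds the last value it received. The channel is a queue with instantaneous acknowledgements and i.i.d. service times of finite second moment. The policy that minimizes the age of information and the policy that minimizes the mean square error (MSE) are both known, and they differ. We ask how well one sampler can do on both metrics, and we determine all achievable pairs. Every Pareto-optimal pair is attained by waiting until the server is idle and a convex combination of age and squared error reaches a threshold. For a scalar signal, the rule with equal weights is within a factor $6/5$ of both optima, for every such service time distribution and every rate constraint, and this factor is best possible. We also find every pair of approximation factors that can be guaranteed over all these systems. In the scalar case, MSE-optimal sampling loses at most a factor $\sqrt3$ in age. Age-optimal sampling loses at most a factor $3$ in MSE, and at most $\sqrt3$ without a rate constraint. These constants are sharp, and we obtain their counterparts in every dimension.

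## I. Introduction

One stream of status updates often serves several purposes. The position reports of a vehicle may feed a tracker, which needs a small estimation error, and a supervisor, which needs recent evidence that the vehicle is working. The second requirement is measured by the *age of information* [1]. If sample $i$ is taken at time $S_i$ and delivered at time $D_i$, the age is

$$\Delta(t)=t-\max\{S_i:D_i\le t\}.$$

Sun, Polyanskiy, and Uysal [2] connected the two requirements for a Wiener process whose samples pass through a queue. When the sampling times ignore the signal, the MSE equals the average age, and a threshold on the age is optimal. When the sampler watches the signal, the MSE is minimized by a threshold on the instantaneous error.

Their comparison of the two policies is made in terms of MSE. In terms of age, the ranking is reversed, because an error threshold leaves long gaps whenever the signal stays near its last sample. For a scalar signal with zero service time and sampling rate $f$, the age-optimal policy has (age, MSE) equal to $(\frac1{2f},\frac1{2f})$, and the MSE-optimal policy has $(\frac5{6f},\frac1{6f})$. This raises the question of how much freshness must be given up for accuracy.

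We answer it for a $d$-dimensional Wiener process in the queueing model of [2]. Our contributions are the following.

- We find the achievable (age, MSE) region. Its Pareto frontier is traced by policies that sample when the server is idle and $(1-\theta)\cdot\text{age}+\theta\cdot\text{squared error}$ reaches a threshold. The two optimal policies in [2] are the cases $\theta=0$ and $\theta=1$.
- We prove that the policy with $\theta=1/2$ is always within a factor $\frac{2d+4}{2d+3}$ of both the minimum age and the minimum MSE. Only its threshold depends on the channel. No smaller factor can be guaranteed.
- We characterize all pairs $(x,y)$ such that every system has a policy within a factor $x$ of the minimum age and a factor $y$ of the minimum MSE. Two extreme cases decide the answer: zero service time with a rate constraint, and highly variable service time without one.
- It is noted in [2] that, at high sampling rates, the gain from watching the signal depends on the service time distribution. We show that its supremum over distributions is exactly $\sqrt{1+2/d}$.

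Section II reviews earlier work, and Section III defines the problem. The results are stated in Section IV and proved in Sections V and VI. Section VII evaluates the two extreme cases.

## II. Related Work

Age-optimal sampling through a queue was developed in [3]–[5]. For a channel without delay, Åström and Bernhardsson [6] found the factor $3$ between periodic and threshold sampling of the scalar Wiener process. Nar and Başar [7] treated higher dimensions, and Guo and Kostina [8] optimized the sampler and the estimator jointly. The queueing result of [2] has been extended to Ornstein–Uhlenbeck signals [9], unknown delay statistics [10], unreliable channels [11], and costly observations [12]. These studies do not require one sampler to control both age and MSE.

Tradeoffs between age and distortion appear in models where a better update needs more processing or transmission resources [13], [14]. The age of incorrect information [15] merges time and error into a single metric. In our problem the samples are exact, and the conflict comes only from their timing. To our knowledge, neither the achievable region nor the worst-case factors for this problem have been determined before.

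Our stopping boundaries are parabolas in the time–signal plane. Such boundaries are classical in optimal stopping [16] and in sharp moment inequalities for Brownian stopping times [17]. Rabi, Moustakides, and Baras [18] obtained them for MSE-optimal sampling over a finite horizon, where the threshold shrinks as the horizon approaches. The reduction to one sampling cycle and the use of a quartic martingale follow [2]. The new steps are a completion of the square that handles both metrics, and comparisons between different weights that hold for all service time distributions.

## III. System Model and Problem Formulation

### A. Channel and Estimator

Let $W_t$ be a standard Wiener process in $\mathbb R^d$. Samples enter a first-in, first-out queue. Sample $i$ starts service at $G_i=\max(S_i,D_{i-1})$ and is delivered at $D_i=G_i+Y_i$, where $S_0=D_0=0$. The service times $Y_i\ge0$ are i.i.d. copies of $Y$, are independent of $W$, and satisfy $\mathbb E[Y^2]<\infty$. Deliveries are acknowledged immediately.

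As in [2], the estimate is $\hat W_t=W_{S_i}$ for $t\in[D_i,D_{i+1})$. The squared error per coordinate is

$$\varepsilon(t)=|W_t-\hat W_t|^2/d .$$

### B. Sampling Policies

Let $\mathcal F^i_t$ be the usual augmentation of the filtration generated by $(W_s)_{s\le t}$, the service times $Y_1,\dots,Y_i$, and an independent random seed. A *policy* is a sequence $S_1\le S_2\le\cdots$ in which $S_{i+1}$ is an $\mathcal F^i$-stopping time with finite second moment.

This class contains the causal policies with square-integrable sampling times, including those that sample while the server is busy. It even lets the sampler know $Y_i$ before $D_i$, although the policies we construct do not use this knowledge.

Given $f_{\max}\in(0,\infty]$, a policy is *feasible* if

$$\liminf_{n\to\infty}\mathbb E[S_n]/n\ge 1/f_{\max}.$$

### C. The Two-Objective Problem

Define

$$\mathsf{age}(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{D_n}\Delta(t)\,dt}{\mathbb E[D_n]},\qquad \mathsf{mse}(\pi)=\limsup_{n\to\infty}\frac{\mathbb E\int_0^{D_n}\varepsilon(t)\,dt}{\mathbb E[D_n]}.$$

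For the regenerative policies considered in [2], these are the usual time averages. We do not assume regeneration.

A pair $(A,M)$ is *achievable* if some feasible policy has $\mathsf{age}\le A$ and $\mathsf{mse}\le M$. The separate infima over feasible policies are denoted by $\mathsf{age}_{\rm opt}$ and $\mathsf{mse}_{\rm opt}$. Throughout,

$$\mu=\mathbb E[Y],\qquad \ell=1/f_{\max},\qquad \nu=2/d .$$

A *system* is a choice of the law of $Y$ and of $f_{\max}$, excluding the degenerate case $\mu=\ell=0$. We call it *unconstrained* if $\ell\le\mu$. This includes $f_{\max}=\infty$.

## IV. Optimal Sampling Policies

### A. The Achievable Region

Let $\xi$ be independent of $Y$ and distributed as $|W_1|^2/d$. It has mean $1$ and variance $\nu$. For $\theta\in[0,1]$, put

$$\xi_\theta=1-\theta+\theta\xi,\qquad Q_\theta=Y\xi_\theta .$$

Thus $Q_\theta$ has the law of $(1-\theta)Y+\theta|W_Y|^2/d$. Let $\beta_\theta$ be the smallest $\beta>0$ such that

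$$\mathbb E[\max(\beta,Q_\theta)]\ge\max\left(\ell,\ \frac{\mathbb E[\max(\beta^2,Q_\theta^2)]}{2\beta}\right).\tag{1}$$

Condition (1) holds exactly on $[\beta_\theta,\infty)$ (Appendix A), so $\beta_\theta$ can be found by bisection. Define the policy $\pi_\theta$ by

$$S_{i+1}=\inf\{t\ge D_i:\ (1-\theta)\Delta(t)+\theta\,\varepsilon(t)\ge\beta_\theta\}.\tag{2}$$

Its performance is expressed through

$$R_\theta=\max(\beta_\theta,Q_\theta),\quad T_\theta=\mathbb E[R_\theta],\quad c_\theta=\frac{\mathbb E[R_\theta^2]}{2T_\theta},\quad g_\theta=\frac{\mathbb E[R_\theta Y(\xi-1)]}{T_\theta}.$$

**Theorem 1.** *In every system, $(A,M)$ is achievable if and only if*

$$(1-\theta)A+\theta(1+\nu\theta)M\ \ge\ c_\theta+(1+\nu\theta^2)\mu\qquad\text{for all }\theta\in[0,1].\tag{3}$$

*Each $\pi_\theta$ is feasible and attains equality in (3) at its own $\theta$, with*

$$\mathsf{mse}(\pi_\theta)=\mu+\frac{c_\theta+(1-\theta)g_\theta}{1+\nu\theta(2-\theta)},\qquad \mathsf{age}(\pi_\theta)=\mu+(1+2\nu\theta)\big(\mathsf{mse}(\pi_\theta)-\mu\big)-g_\theta.\tag{4}$$

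*As $\theta$ ranges over $[0,1]$, these pairs are exactly the Pareto-optimal achievable pairs.*

*Proof.* See Section V. ∎

In particular,

$$\mathsf{age}_{\rm opt}=c_0+\mu,\qquad \mathsf{mse}_{\rm opt}=\frac{c_1}{1+\nu}+\mu.\tag{5}$$

For $d=1$, these are the values in Theorems 2 and 1 of [2], respectively. The error has weight $\theta$ in the rule (2) but weight $\theta(1+\nu\theta)$ in the objective (3). Hence, for $0<\theta<1$, the quantity to be thresholded is not the instantaneous cost.

The two criteria in [2] for optimality of zero-wait sampling, $S_{i+1}=D_i$, are also the endpoints of one statement.

**Corollary 1.** *In an unconstrained system, zero-wait sampling minimizes $(1-\theta)\,\mathsf{age}+\theta(1+\nu\theta)\,\mathsf{mse}$ if and only if*

$$(1+\nu\theta^2)\,\mathbb E[Y^2]\le 2(1-\theta)\,\mathbb E[Y]\operatorname{ess\,inf}Y .$$

*Proof.* See Appendix E. ∎

### B. One Rule for Both Metrics

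The policy $\pi_{1/2}$ samples as soon as the server is idle and age plus squared error reaches $2\beta_{1/2}$.

**Theorem 2.** *In every system,*

$$\mathsf{age}(\pi_{1/2})\le\frac{2d+4}{2d+3}\,\mathsf{age}_{\rm opt},\qquad \mathsf{mse}(\pi_{1/2})\le\frac{2d+4}{2d+3}\,\mathsf{mse}_{\rm opt}.$$

*If $Y=0$ and $f_{\max}<\infty$, no feasible policy satisfies both bounds with a smaller factor.*

*Proof.* See Section VI-A. ∎

### C. All Distribution-Free Guarantees

Fix $d$. We say that $(x,y)$ is *guaranteed* on a class of systems if $(x\,\mathsf{age}_{\rm opt},\,y\,\mathsf{mse}_{\rm opt})$ is achievable in each system of the class. The policy may depend on the system. Consider the conditions

$$(1-\theta)x+\frac{\theta(1+\nu\theta)}{\sqrt{1+\nu}}\,y\ \ge\ \sqrt{1+\nu\theta^2}\qquad\text{for all }\theta\in[0,1],\tag{6}$$

$$(1-\theta)x+\frac{\theta(1+\nu\theta)}{1+\nu}\,y\ \ge\ 1\qquad\text{for all }\theta\in[0,1].\tag{7}$$

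**Theorem 3.** *The pair $(x,y)$ is guaranteed on all unconstrained systems if and only if (6) holds. It is guaranteed on all systems if and only if both (6) and (7) hold.*

*Proof.* See Section VI-B. ∎

The ends of these regions give the worst-case price of optimizing only one metric.

**Corollary 2.** *The suprema of the following ratios are as shown.*

| Ratio | Unconstrained systems | All systems |
|---|---|---|
| $\mathsf{mse}(\pi_0)/\mathsf{mse}_{\rm opt}$ | $\sqrt{1+2/d}$ | $1+2/d$ |
| $\mathsf{age}(\pi_1)/\mathsf{age}_{\rm opt}$ | $\sqrt{1+2/d}$ | $\max\{\sqrt{1+2/d},\ \frac{d+4}{d+2}\}$ |

*Proof.* See Appendix E. ∎

For $d=1$, the upper right entry is $3$ and the other three are $\sqrt3$.

## V. Proof of Theorem 1

We first derive identities for one sampling cycle. We then prove the lower bound, evaluate $\pi_\theta$, and identify the frontier. Write $z_+=\max(z,0)$ and

$$\Phi_\theta(u)=\mathbb E[(Q_\theta-u)_+^2],\qquad \gamma_\theta=\beta_\theta-c_\theta .$$

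**Lemma 1.** *For $\theta,\theta'\in[0,1]$, the following hold.*

(a) *$T_\theta/2\le c_\theta\le\beta_\theta\le T_\theta$ and $\Phi_\theta(\beta_\theta)=\beta_\theta^2-2\ell\gamma_\theta$. If $\gamma_\theta>0$, then $T_\theta=\ell$. In an unconstrained system, $\gamma_\theta=0$.*

(b) *$\Phi_\theta(u)\le u^2-2\ell(u-c_\theta)$ for all $u\ge c_\theta$.*

(c) *$c_\theta\le\mathbb E[R^2]/(2\mathbb E[R])$ for every square-integrable $R\ge Q_\theta$ with $\mathbb E[R]\ge\ell$.*

(d) *$c_{\theta'}\ge c_\theta+(\theta'-\theta)g_\theta$.*

(e) *$c_\theta$ and $g_\theta$ are continuous in $\theta$.*

*Proof.* See Appendix A. ∎

In Sections V-A to V-C, $\theta$ is fixed and omitted from subscripts.

### A. Identities for One Cycle

Fix a policy and an index $i\ge1$. For $t\ge S_i$, let

$$\delta_t=t-S_i,\qquad X_t=|W_t-W_{S_i}|^2/d,\qquad N_t=X_t-\delta_t,$$

$$P_t=(1-\theta)\delta_t+\theta X_t,\qquad L_t=(1-\theta)\delta_t+\theta(1+\nu\theta)X_t .$$

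On $[D_i,D_{i+1})$ we have $\delta_t=\Delta(t)$ and $X_t=\varepsilon(t)$.

The process $N$ is a local martingale with $d\langle N\rangle_t=2\nu X_t\,dt$, and $dP_t=dt+\theta\,dN_t$. Let $S_i\le\rho\le\rho'$ be $\mathcal F^i$-stopping times with $\mathbb E[\rho'^2]<\infty$. Itô's formula gives, for any constant $u$,

$$\mathbb E\int_\rho^{\rho'}(L_t-u)\,dt=\tfrac12\,\mathbb E\big[(P_{\rho'}-u)^2-(P_\rho-u)^2\big],\tag{8}$$

$$\mathbb E\int_\rho^{\rho'}\big((1+2\nu\theta)X_t-\delta_t\big)\,dt=\mathbb E[P_{\rho'}N_{\rho'}-P_\rho N_\rho].\tag{9}$$

To justify taking expectations, note that $\sup_{t\le\rho'}|W_t|\in L^4$ by the Burkholder–Davis–Gundy inequality. By Hölder's inequality, the square root of the quadratic variation of each stochastic integral involved is then integrable. Also, $N$ stopped at $\rho'$ is an $L^2$ martingale.

Let $\tau_i=\mathbb E[G_{i+1}-G_i]=\mathbb E[D_{i+1}-D_i]$, and let $H$ be either $\delta$ or $X$. For $j\in\{i,i+1\}$, the service time $Y_j$, the increments of $W$ after $G_j$, and $\mathcal F^{j-1}_{G_j}$ are independent. Therefore

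$$\mathbb E\int_{G_j}^{D_j}H_t\,dt=\mu\,\mathbb E[H_{G_j}]+\tfrac12\mathbb E[Y^2].\tag{10}$$

Since $\mathbb E[H_{G_{i+1}}-H_{G_i}]=\tau_i$, subtracting the two cases of (10) yields

$$\mathbb E\int_{D_i}^{D_{i+1}}H_t\,dt=\mathbb E\int_{G_i}^{G_{i+1}}H_t\,dt+\mu\tau_i.\tag{11}$$

### B. Lower Bound

The weights in $L$ sum to $1+\nu\theta^2=\mathbb E[\xi_\theta^2]$. Thus (10) gives

$$\mathbb E\int_{G_i}^{D_i}(L_t-\beta)\,dt\ge\tfrac12\mathbb E[Q^2]-\beta\mu .$$

Because $P$ is a submartingale, Jensen's inequality gives $\mathbb E[(P_{G_{i+1}}-\beta)^2]\ge\mathbb E[(P_{D_i}-\beta)_+^2]$. By (8),

$$\mathbb E\int_{D_i}^{G_{i+1}}(L_t-\beta)\,dt\ge-\tfrac12\mathbb E[(\beta-P_{D_i})_+^2]\ge-\tfrac12\mathbb E[(\beta-Q)_+^2].$$

The last step holds because $P_{D_i}$ stochastically dominates $Q$. Indeed, $\delta_{D_i}\ge Y_i$. Moreover, given $Y_i$ and $\mathcal F^{i-1}_{G_i}$, the vector $W_{D_i}-W_{S_i}$ is a translate of a centered Gaussian vector with covariance $Y_iI$. Translation cannot increase the probability that such a vector lies in a ball about the origin [19].

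Adding the two bounds and using Lemma 1(a),

$$\mathbb E\int_{G_i}^{G_{i+1}}(L_t-\beta)\,dt\ge\tfrac12\big(\Phi(\beta)-\beta^2\big)=-\ell\gamma .$$

By (11), this becomes

$$\mathbb E\int_{D_i}^{D_{i+1}}L_t\,dt\ge\big(c+(1+\nu\theta^2)\mu\big)\tau_i+\gamma(\tau_i-\ell).$$

Sum over $1\le i<n$ and divide by $\mathbb E[D_n]$. For a feasible policy, $\liminf_n\mathbb E[D_n]/n\ge\max(\mu,\ell)>0$. The contribution of the last term therefore has a nonnegative lower limit. A sum of upper limits is at least the upper limit of the sum, so every achievable pair satisfies (3).

### C. Performance of the Threshold Policy

Under (2), $G_i=S_i$. The waiting time $S_{i+1}-D_i$ is bounded if $\theta<1$ and is an exit time from a fixed ball if $\theta=1$. Hence all sampling times have finite second moments.

By continuity of paths, $P_{S_{i+1}}=\max(\beta,P_{D_i})$. This variable is known at time $D_i$ and has the law of $R$. Optional stopping gives $\tau_i=T\ge\ell$, so the policy is feasible. Equations (8), with $u=0$, and (9) give

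$$\mathbb E\int_{S_i}^{S_{i+1}}L_t\,dt=\tfrac12\mathbb E[R^2]=cT,$$

$$\mathbb E\int_{S_i}^{S_{i+1}}\big((1+2\nu\theta)X_t-\delta_t\big)\,dt=\mathbb E[P_{S_{i+1}}N_{D_i}]=gT.$$

The first equation and (11) show that equality holds in (3). Solving the two equations for the integrals of $X$ and $\delta$, and applying (11), gives (4).

### D. The Frontier

Write $A_\theta=\mathsf{age}(\pi_\theta)$ and $M_\theta=\mathsf{mse}(\pi_\theta)$. Both are continuous in $\theta$ by Lemma 1(e). Condition (3) now reads

$$(1-\theta)(A-A_\theta)+\theta(1+\nu\theta)(M-M_\theta)\ge0\qquad\text{for all }\theta.\tag{12}$$

Suppose (12) holds. Then $A\ge A_0$, so there is a largest $\theta^*$ with $A_{\theta^*}\le A$. If $\theta^*=1$, then (12) gives $M\ge M_1$. Otherwise, (12) gives $M\ge M_\theta$ for every $\theta>\theta^*$, and so $M\ge M_{\theta^*}$. In both cases $\pi_{\theta^*}$ achieves $(A,M)$.

It remains to check that every $(A_\theta,M_\theta)$ is Pareto optimal. For $0<\theta<1$, this holds because both weights in (12) are positive. If $(A_0,M)$ is achievable, then (12) and $A_0\le A_\theta$ give $M\ge M_\theta$ for all $\theta>0$. Hence $M\ge M_0$. The endpoint $\theta=1$ is symmetric. ∎

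## VI. Proofs of Theorems 2 and 3

By Theorem 1, both results reduce to comparisons of $c_\theta$ with $c_0$ and $c_1$. For fixed $\theta$, put

$$q=\sqrt{1+\nu},\quad r=\sqrt{1+\nu\theta^2},\quad \lambda=\frac qr,\quad \sigma=\frac{\nu\theta(1-\theta)}{q^2},\quad w=\frac{\theta(1+\nu\theta)}{q^2}=\theta-\sigma .$$

The Cauchy–Schwarz inequality gives

$$1+\nu\theta\le qr.\tag{13}$$

**Lemma 2.** *For $\theta\in[0,1]$ and $u>0$, the following hold.*

(a) *$c_0\le c_\theta\le r^2c_0$ and $2\ell(c_\theta-c_0)\le\nu\theta^2\,\mathbb E[Y^2]$.*

(b) *$\lambda^2\Phi_\theta(u)\le\Phi_1(\lambda u)$.*

(c) *$\Phi_\theta(ru)\le r^2\Phi_0(u)+2r(r-1)u\mu$.*

*Proof.* See Appendix B. ∎

### A. The Equal-Weight Rule

Lemma 1(d) gives $c_{1/2}-c_0\le g_{1/2}/2$. We need a second bound with a smaller coefficient of $g_{1/2}$.

**Lemma 3.** *In every system, $c_{1/2}-c_0\le\frac3{10}\,g_{1/2}+\frac15\,\mu$.*

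*Proof.* See Appendix C. ∎

*Proof of Theorem 2.* Take $\theta=1/2$, and write $c=c_{1/2}$ and $g=g_{1/2}$. Then $\sigma=1/(2d+4)\le1/6$, and the claimed factor is $\Lambda=1/(1-\sigma)$. Formula (4) becomes

$$\mathsf{mse}(\pi_{1/2})=\mu+\frac{\Lambda}{q^2}\Big(c+\frac g2\Big),\qquad \mathsf{age}(\pi_{1/2})=\mu+\Lambda\Big(c-\big(\tfrac12-\sigma\big)g\Big).$$

By Lemma 1(d), $c+g/2\le c_1$. Together with (5), this proves the MSE bound.

Next, combine $c-c_0\le g/2$ and Lemma 3 with weights $1-5\sigma$ and $5\sigma$. The result is

$$c-c_0\le\big(\tfrac12-\sigma\big)g+\sigma\mu .$$

Therefore $\mathsf{age}(\pi_{1/2})\le\mu+\Lambda(c_0+\sigma\mu)=\Lambda(c_0+\mu)$.

Finally, if $Y=0$, then $c_\theta=\ell/2$ for all $\theta$. For a policy within a factor $x$ of both optima, (3) at $\theta=1/2$ gives $x(1-\sigma)\ge1$. ∎

### B. The Guaranteed Region

The comparison of $c_\theta$ with its endpoints takes two forms, according to whether the rate constraint determines the threshold.

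**Lemma 4.** *If $\gamma_\theta=0$, then*

$$c_1\ge\lambda c_\theta\qquad\text{and}\qquad c_\theta\le rc_0+(r-1)\mu.\tag{14}$$

*If $\gamma_\theta>0$, then*

$$c_\theta\le wc_1+(1-w)c_0+\sigma\mu.\tag{15}$$

*Proof.* See Appendix D. ∎

*Proof of Theorem 3.* Put $a=wy$ and $b=(1-\theta)x$. Conditions (6) and (7) say that $qa+b\ge r$ and $a+b\ge1$, respectively. By (3) and (5), the pair $(x\,\mathsf{age}_{\rm opt},y\,\mathsf{mse}_{\rm opt})$ is achievable if and only if

$$ac_1+bc_0+(q^2a+b-r^2)\mu\ \ge\ c_\theta\qquad\text{for all }\theta.\tag{16}$$

*Sufficiency.* Assume (6). At $\theta=1$ it gives $y\ge1$, so $a\ge w$. At $\theta=0$ it gives $x\ge1$, so $b\ge0$. Fix a system and a value of $\theta$.

Suppose first that $\gamma_\theta=0$. By (14), the left side of (16) is at least

$$\frac{qa+b}{r}\,c_\theta+\Big(q^2a+\frac br-r^2\Big)\mu .$$

The first coefficient is at least $1$. For the second, use $b/r\ge1-qa/r$, then $a\ge w$, and then (13):

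$$q^2a+\frac br-r^2\ \ge\ q^2a\Big(1-\frac1{qr}\Big)-\nu\theta^2\ \ge\ \theta\Big(1-\frac{1+\nu\theta}{qr}\Big)\ \ge\ 0 .$$

So (16) holds at this $\theta$. By Lemma 1(a), this settles all unconstrained systems.

Suppose now that $\gamma_\theta>0$, and assume (7) as well. Since $a\ge w$, $a+b\ge1$, and $c_1\ge c_0$,

$$ac_1+bc_0\ge wc_1+(1-w)c_0,\qquad q^2a+b-r^2\ge\nu(w-\theta^2)=\sigma .$$

Thus (16) follows from (15).

*Necessity.* If $Y=0$ and $\ell>0$, then $c_\theta=\ell/2$, and (16) is exactly (7).

Next take $f_{\max}=\infty$ and service times with $\mathbb E[Y^2]=1$ and $\mu\to0$. For example, let $Y=1/\mu$ with probability $\mu^2$, and $Y=0$ otherwise. We have $c_\theta^2=\Phi_\theta(c_\theta)$ and

$$r^2-2\mu c_\theta\le\Phi_\theta(c_\theta)\le r^2 .$$

Hence $c_\theta\to r$, and in particular $c_0\to1$ and $c_1\to q$. The limit of (16) is (6). ∎

## VII. Numerical Results

We evaluate (4) for $d=1$ in the two extreme cases. Let $x_\theta=\mathsf{age}(\pi_\theta)/\mathsf{age}_{\rm opt}$ and $y_\theta=\mathsf{mse}(\pi_\theta)/\mathsf{mse}_{\rm opt}$.

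With zero service time, $g_\theta=0$, so

$$(x_\theta,y_\theta)=\frac{(1+4\theta,\ 3)}{1+4\theta-2\theta^2}.$$

Now consider unconstrained systems with $\mathbb E[Y^2]=1$ and $\mu\to0$. We saw that $\beta_\theta=c_\theta\to r$. Since $\beta_\theta\le T_\theta\le\beta_\theta+\mu$ and $0\le R_\theta-Q_\theta\le\beta_\theta$, we also have $g_\theta\to2\theta/r$. Substitution in (4) gives the last column below.

| $\theta$ | $(x_\theta,y_\theta)$, zero service time | $(x_\theta,y_\theta)$, high-variability limit |
|---|---|---|
| 0 | (1.000, 3.000) | (1.000, 1.732) |
| 0.1 | (1.014, 2.174) | (1.007, 1.491) |
| 0.25 | (1.067, 1.600) | (1.037, 1.306) |
| 0.5 | (1.200, 1.200) | (1.143, 1.131) |
| 0.75 | (1.391, 1.043) | (1.357, 1.033) |
| 1 | (1.667, 1.000) | (1.732, 1.000) |

Near either end of these frontiers, a small loss in one metric buys a large gain in the other. With zero service time, for example, moving from periodic sampling to $\pi_{0.1}$ raises the age by less than $1.5\%$ and lowers the MSE by more than $27\%$.

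By scaling, the last column is the limit for any sequence of unconstrained systems with $\mathbb E[Y]^2/\mathbb E[Y^2]\to0$. This covers the log-normal experiment with $f_{\max}=1.5$ in [2]. There, the MSE ratio between age-optimal and MSE-optimal sampling never exceeds $\sqrt3$, and it tends to $\sqrt3$ as the scale parameter grows.

## VIII. Conclusion

For a Wiener process sampled through an i.i.d. queue and estimated by its last delivered value, thresholds on a combination of age and squared error attain the whole age–MSE frontier. The conflict between the two metrics is limited. For a scalar signal, the equal-weight rule is within $20\%$ of both optima, whereas optimizing one metric alone can cost a factor $3$ or $\sqrt3$ in the other.

The exact solution relies on the polynomial identity (8). We have not addressed nonlinear age penalties or Ornstein–Uhlenbeck signals, to which that identity does not apply.

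## Appendix A: Proof of Lemma 1

We have

$$\Phi_\theta(\beta)=\mathbb E[\max(\beta^2,Q_\theta^2)]-2\beta\,\mathbb E[\max(\beta,Q_\theta)]+\beta^2 .$$

Hence (1) is equivalent to the two conditions

$$\mathbb E[\max(\beta,Q_\theta)]\ge\ell,\qquad \Phi_\theta(\beta)\le\beta^2.\tag{17}$$

Each condition defines a closed half-line in $[0,\infty)$. They do not both hold at $0$, because $\mu+\ell>0$. So $\beta_\theta$ exists and is positive, and at least one condition is tight there. We drop the subscript $\theta$ in (a)–(d).

(a) The identity above gives $\Phi(\beta)=\beta^2-2\gamma T$, so $\gamma\ge0$. If $\gamma>0$, the second condition in (17) is slack, so $T=\ell$. Thus $\gamma T=\gamma\ell$ in all cases. If $\ell\le\mu$, the first condition always holds, so the second is tight and $\gamma=0$. Finally, $R\ge\beta$ and $\mathbb E[R^2]\ge T^2$ give the remaining inequalities.

(b) Since $R\ge Q$ and $T\ge\ell$,

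$$\Phi(u)\le\mathbb E[(R-u)^2]=u^2-2T(u-c)\le u^2-2\ell(u-c).$$

(c) If $R'\ge Q$ and $\mathbb E[R']\ge\ell$, then $\mathbb E[(R'-\beta)^2]\ge\Phi(\beta)=\beta^2-2\ell\gamma$. Hence $\mathbb E[R'^2]\ge2\beta\,\mathbb E[R']-2\ell\gamma\ge2c\,\mathbb E[R']$.

(d) Expand $\mathbb E[(R_{\theta'}/T_{\theta'}-R/T)^2]\ge0$ and use $R-c=(Q-\beta)_++\gamma$. This gives

$$Tc_{\theta'}\ge\mathbb E[(R-c)R_{\theta'}]\ge\mathbb E[(Q-\beta)_+Q_{\theta'}]+\gamma\ell .$$

Both inequalities are equalities when $\theta'=\theta$. Subtract that case. The claim follows from $Q_{\theta'}-Q=(\theta'-\theta)Y(\xi-1)$ and

$$Tg=\mathbb E[(Q-\beta)_+Y(\xi-1)],\tag{18}$$

which holds because $\mathbb E[Y(\xi-1)]=0$.

(e) The threshold $\beta_\theta$ is the larger of the left endpoints of the two half-lines in (17). The second endpoint is the root of $\Phi_\theta(u)-u^2$, which is jointly continuous in $(\theta,u)$ and strictly decreasing in $u$. The first endpoint is $0$ if $\ell\le\mu$. Otherwise it solves $\mathbb E[\max(u,Q_\theta)]=\ell$, whose left side is jointly continuous and is strictly increasing in $u$ wherever it exceeds $\mu$. Both endpoints are therefore continuous in $\theta$. It follows that $R_\theta$ is continuous in $L^2$, which proves (e). ∎

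## Appendix B: Proof of Lemma 2

(a) Apply Lemma 1(c) at parameter $0$ to $\mathbb E[R_\theta\mid Y]\ge Y$. Jensen's inequality then gives $c_0\le c_\theta$.

Next apply Lemma 1(c) at parameter $\theta$ to $R_0\xi_\theta$ and to $R_0+\theta Y(\xi-1)$. Both dominate $Q_\theta$ and have mean $T_0\ge\ell$. Their second moments are $r^2\mathbb E[R_0^2]$ and $\mathbb E[R_0^2]+\nu\theta^2\mathbb E[Y^2]$. This gives the two upper bounds.

(b) The case $\theta=1$ is trivial. For $\theta<1$, let $U=\xi_\theta/r$ and $V=\xi/q$. These are nonnegative, nondecreasing affine functions of $\xi$, and both have second moment $1$. Since $r>\theta q$, the function $V$ has the larger slope. If $u_0$ is their common value at the crossing point, then either $V\ge U\ge u_0$ or $V\le U\le u_0$.

For $s>0$, the function $\varphi(z)=(\sqrt z-s)_+^2$ is convex on $[0,\infty)$, since its derivative is $(1-s/\sqrt z)_+$. Therefore

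$$\varphi(V^2)-\varphi(U^2)\ge\varphi'(U^2)(V^2-U^2)\ge\varphi'(u_0^2)(V^2-U^2).$$

Taking expectations gives $\mathbb E[(U-s)_+^2]\le\mathbb E[(V-s)_+^2]$. Condition on the value of $Y$. When it is positive, set $s=u/(rY)$ and multiply by $q^2Y^2$. Averaging over $Y$ proves (b).

(c) For a fixed service time $z\ge u$,

$$\mathbb E[(z\xi_\theta-ru)_+^2]\le\mathbb E[(z\xi_\theta-ru)^2]=r^2(z-u)^2+2r(r-1)uz .$$

The left side is convex in $z$ and vanishes at $z=0$. For $0\le z<u$, it is thus at most $z/u$ times its value at $u$, and so at most $2r(r-1)uz$. Averaging over $z=Y$ proves (c). ∎

## Appendix C: Proof of Lemma 3

Let $m(s)=\mathbb E[(s-\xi)_+]$. The variable $\xi$ is an average of squared standard Gaussian variables. Jensen's inequality and the bound $(2\pi)^{-1/2}$ on the Gaussian density give

$$m(s)\le\frac1{\sqrt{2\pi}}\int(s-z^2)_+\,dz\le\tfrac35\,s^{3/2}.\tag{19}$$

Drop the subscript $1/2$, and let $\eta=c-c_0$. Here $r^2\le3/2$, so Lemma 2(a) gives $0\le\eta\le c/3\le T/3$.

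Compare Lemma 1(a) with Lemma 1(b), the latter at parameter $0$ and $u=\beta-\eta=c_0+\gamma$. Using also the convexity of $\Phi_0$, we get

$$2\beta\eta-\eta^2\le\Phi(\beta)-\Phi_0(\beta-\eta)\le\Phi(\beta)-\Phi_0(\beta)-2\eta\,\mathbb E[(Y-\beta)_+].\tag{20}$$

We bound the terms on the right. First, $\mathbb E[(Q-Y)_+]=\mu\,m(1)/2\le3\mu/10$. Hence

$$\mathbb E[(Y-\beta)_+]\ge T-\beta-\tfrac3{10}\mu.\tag{21}$$

Second, write $Q-\beta=(Q-Y)+(Y-\beta)$ and use (18):

$$\Phi(\beta)\le\tfrac12Tg+\mathbb E[(Y-\beta)_+(Q-\beta)_+].$$

On $\{Y>\beta\}$, put $s=\beta/Y$. There $(\beta-Q)_+\le\frac12Y(s-\xi)_+$, so

$$\mathbb E[(Q-\beta)_+\mid Y]\le Y-\beta+\tfrac12Y\,m(s).$$

By (19) and the bound $\sqrt s\,(1-s)\le2/5$,

$$\tfrac12(Y-\beta)\,Y\,m(s)\le\tfrac3{10}\,\beta Y\sqrt s\,(1-s)\le\tfrac3{25}\,\beta Y .$$

Since $\beta\le T$, it follows that

$$\Phi(\beta)-\Phi_0(\beta)\le\tfrac12Tg+\tfrac3{25}T\mu.\tag{22}$$

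Substituting (21) and (22) into (20) yields

$$2T\eta\le\eta^2+\tfrac35\eta\mu+\tfrac12Tg+\tfrac3{25}T\mu .$$

Divide by $T$ and use $\eta/T\le1/3$. This gives $\frac53\eta\le\frac12g+\frac8{25}\mu$. Hence $\eta\le\frac3{10}g+\frac{24}{125}\mu\le\frac3{10}g+\frac15\mu$. ∎

## Appendix D: Proof of Lemma 4

**Case 1: $\gamma_\theta=0$.** By Lemma 1(a) and (b), $\Phi_\theta(c_\theta)=c_\theta^2$ and $\Phi_j(c_j)\le c_j^2$ for $j=0,1$.

Lemma 2(b) gives $\Phi_1(\lambda c_\theta)\ge(\lambda c_\theta)^2$. Since $\Phi_1(u)-u^2$ is strictly decreasing, $\lambda c_\theta\le c_1$.

The second inequality in (14) is clear if $c_\theta\le rc_0$. Otherwise, Lemma 2(c) gives

$$c_\theta^2=\Phi_\theta(c_\theta)\le\Phi_\theta(rc_0)\le r^2c_0^2+2r(r-1)c_0\mu\le\big(rc_0+(r-1)\mu\big)^2 .$$

**Case 2: $\gamma_\theta>0$.** Now $\ell/2\le c_0\le c_\theta\le\beta_\theta\le T_\theta=\ell$. Define

$$\chi(u)=u^2-(\ell-u)_+^2,\qquad u\ge0 .$$

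This function is convex and strictly increasing, and it equals $2\ell u-\ell^2$ for $u\le\ell$. Since $\lambda\ge1$, it also satisfies $\chi(\lambda u)\ge\lambda^2\chi(u)$. For $j=0,1$,

$$\Phi_j(u)-(\ell-u)_+^2\le\chi(c_j)\qquad\text{for all }u\ge c_j.\tag{23}$$

Indeed, for $c_j\le u\le\max(c_j,\ell)$ this is Lemma 1(b). For larger $u$, it follows because $\Phi_j$ is nonincreasing.

Put $v=\chi(c_\theta)$ and $v_0=\chi(c_0)$. Both lie in $[0,\ell^2]$, and Lemma 1(a) gives $v=\Phi_\theta(\beta_\theta)-(\ell-\beta_\theta)^2$.

*Step 1: comparison with $c_1$.* We claim that $\chi(c_1)\ge\lambda^2v$. If $c_1>\lambda\beta_\theta$, then $\chi(c_1)\ge\chi(\lambda c_\theta)\ge\lambda^2v$. Otherwise, (23) and Lemma 2(b) give

$$\chi(c_1)\ge\Phi_1(\lambda\beta_\theta)-(\ell-\lambda\beta_\theta)_+^2\ge\lambda^2v .$$

Now $\chi(\ell/2)=0$ and $\chi(\lambda\ell)=\lambda^2\ell^2$. By convexity,

$$\chi\Big(\frac\ell2+\big(\lambda-\tfrac12\big)\frac v\ell\Big)\le\lambda^2v\le\chi(c_1).$$

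Since $\chi$ is strictly increasing,

$$(2\lambda-1)v\le2\ell c_1-\ell^2.\tag{24}$$

*Step 2: comparison with $c_0$.* For every $z\ge0$,

$$z^2\le\tfrac98(z-\ell)_+^2+\tfrac32\ell z .$$

This is clear for $z\le\ell$, and for $z>\ell$ the difference of the two sides is $(z-3\ell)^2/8$. By (23) with $j=0$ and $u=\ell$, we obtain $\mathbb E[Y^2]\le\frac98v_0+\frac32\ell\mu$. Lemma 2(a) gives $v\le v_0+\nu\theta^2\mathbb E[Y^2]$, and therefore

$$v\le\big(r^2+\tfrac18\nu\theta^2\big)v_0+\tfrac32\nu\theta^2\ell\mu.\tag{25}$$

*Step 3: combining the bounds.* Let $h=1-w(2\lambda-1)$. Direct computation shows that

$$hr^2=1-\theta+w(q-r)^2\ge0 .$$

By (13), $q-r\le\nu(1-\theta)/q$. With $\kappa=\nu/q^2\le2/3$, and using $\nu\le2$, this gives

$$w(q-r)^2\le\kappa^2\,\theta(1+2\theta)(1-\theta)^2 .$$

On $[0,1]$ we have $\theta(1+2\theta)(1-\theta)\le9/16$ and $(1+2\theta)(1-\theta)\le9/8$. Since $\sigma=\kappa\theta(1-\theta)$, these imply, respectively,

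$$hr^2\le\tfrac54(1-\theta),\qquad hr^2\le1-\theta+\tfrac34\sigma .$$

Also, $q^2\theta/r^2\le3\theta/(1+2\theta^2)\le3/\sqrt8$. Therefore

$$h\nu\theta^2=hr^2\cdot\kappa\theta\cdot\frac{q^2\theta}{r^2}\le\frac{15}{4\sqrt8}\,\sigma\le\tfrac43\sigma,$$

$$h\big(r^2+\tfrac18\nu\theta^2\big)\le1-\theta+\tfrac34\sigma+\tfrac16\sigma\le1-w .$$

Add $w$ times (24) to $h$ times (25). The result is

$$v\le w(2\ell c_1-\ell^2)+(1-w)v_0+2\sigma\ell\mu .$$

Adding $\ell^2$ and dividing by $2\ell$ gives (15). ∎

## Appendix E: Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Zero-wait sampling is feasible because $\mu\ge\ell$. By (8) and (11), its weighted cost is $z+r^2\mu$, where

$$z=\frac{\mathbb E[Q_\theta^2]}{2\mu}=\frac{r^2\,\mathbb E[Y^2]}{2\mu}.$$

It is optimal exactly when $z=c_\theta$. Since $\gamma_\theta=0$, this is equivalent to $\Phi_\theta(z)=z^2$. But $\mathbb E[(Q_\theta-z)^2]=z^2$, so the condition is that $Q_\theta\ge z$ almost surely. Finally, $\operatorname{ess\,inf}Q_\theta=(1-\theta)\operatorname{ess\,inf}Y$. ∎

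*Proof of Corollary 2.* The policy $\pi_0$ minimizes the age and is Pareto optimal. Hence the supremum of $\mathsf{mse}(\pi_0)/\mathsf{mse}_{\rm opt}$ over a class is the least $y$ for which $(1,y)$ is guaranteed on that class. Likewise, the supremum for $\pi_1$ is the least $x$ for which $(x,1)$ is guaranteed. We apply Theorem 3.

Let $x=1$. Condition (7) is equivalent to $y\ge q^2$. In (6), letting $\theta\downarrow0$ forces $y\ge q$. The value $y=q$ suffices, because the left side is then $r^2\ge r$.

Let $y=1$. Condition (7) is equivalent to $x\ge1+\nu/q^2=(d+4)/(d+2)$. In (6), letting $\theta\uparrow1$ forces $x\ge q$. The value $x=q$ suffices, because

$$(1-\theta)q^2+\theta(1+\nu\theta)=\frac{q^2+r^2}2+\frac{\nu(1-\theta)^2}2\ge qr .$$

This gives the four entries of the table. ∎
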